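# WAVELET ESTIMATION OF REGRESSION DERIVATIVES UNDER NEGATIVE ASSOCIATION: A COUNTEREXAMPLE AND A SHORT PROOF OF THE CORRECTED RATES

Claude

*Autonomous unpublished manuscript*

Abstract:

- Kou and Chesneau (2022, Theorem 5.1) state that a hard thresholding estimator of regression derivatives, built from biased and negatively associated data, attains the $L^p$ rates of the independent case. That theorem cannot be proved as stated: we construct a sequence satisfying all its hypotheses for which the risk does not tend to zero. We then prove two corrected versions by one short argument. Under the original hypotheses, the theorem holds with $d+\frac12$ in place of the derivative order $d$ in the tuning and in the rate, and this rate is minimax up to a logarithmic factor. Under a product inequality, which covers independent samples and several standard negatively associated designs, the published conclusion holds in full.

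Key-Words:

- *Regression derivatives; negative association; hard thresholding; minimax lower bound.*

AMS Subject Classification:

- 62G08, 62G20, 60E15, 42C40.

## 1. INTRODUCTION

We observe pairs $Z_i=(X_i,Y_i)$, $1\le i\le n$, each with density

$$f(x,y)=\frac{\omega(x,y)g(x,y)}{\mu},\qquad (x,y)\in[0,1]\times\mathbb R. \tag{1.1}$$

Here $g$ is the density of an unobserved pair $(U,V)$, the weight $\omega$ is known, and $\mu=\mathbb E\,\omega(U,V)$ is the normalizing constant. The density $h$ of $U$ and a function $\rho$ are also known. The target is the derivative $r^{(d)}$, $d\ge0$, of

$$r(x)=\mathbb E(\rho(V)\mid U=x)=\int_{\mathbb R}\frac{\rho(y)g(x,y)}{h(x)}\,dy. \tag{1.2}$$

For independent pairs, wavelet estimators of $r$ were studied in [3]. Derivatives were treated in [1] by a linear method and in [7] by thresholding. Wavelet density estimation from negatively associated biased samples was considered in [15] and [16]. The main theorem of Kou and Chesneau [14, Theorem 5.1] asserts that the rates of [7] persist under negative association. Its proof uses the inequalities of Rosenthal and Bernstein and a case analysis of the thresholding error that follows [6].

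Our aim was a simpler proof of that theorem. **No proof at the stated generality is possible, because the statement is false.** Theorem 6.1 gives a counterexample for every $d$, every $p$ and every threshold constant. In its place, Theorem 5.1 proves two statements at once. One keeps the hypotheses of [14] and obtains the best possible power of $n$, as Theorem 6.2 shows. The other keeps the estimator and the entire conclusion of [14], under a different dependence condition.

The proof has two ingredients. Each coefficient error is a bounded multiple of a single centered sum, so one exponential moment bound suffices. The thresholding error is then bounded by one interpolation inequality, the same at every level and in every Besov regime. These tools have classical sources. Arguing deterministically on an event where all coefficient errors are small comes from [5], and pointwise thresholding inequalities such as (5.5) appear in [4]. An auxiliary summability exponent is used in [13] and [12], and in one subcase of [14]. The monotone decomposition of a wavelet is taken from [16] and [14]. We know of no earlier form of the counterexample or the lower bound.

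Section 2 lists the assumptions and Section 3 the facts on wavelets. Sections 4 and 5 treat the linear and nonlinear estimators. Section 6, which the upper bounds do not use, contains the counterexample and the lower bound. Section 7 concludes.

## 2. ASSUMPTIONS ON THE MODEL

Monotonicity is always understood coordinatewise.

**Definition 2.1.** Random vectors $Z_1,\dots,Z_n$ are negatively associated if

$$\operatorname{Cov}\big(u(Z_i,i\in A),\,v(Z_i,i\in B)\big)\le0$$

for all disjoint index sets $A,B$ and all nondecreasing $u,v$ for which the covariance exists. An infinite sequence is negatively associated if its finite subfamilies are.

A union of independent negatively associated families is negatively associated [11]. If the $Z_i$ are negatively associated and identically distributed, induction on $n$ gives

$$\mathbb E\exp\Big(t\sum_{i=1}^n v(Z_i)\Big)\le\big(\mathbb Ee^{tv(Z_1)}\big)^n \tag{2.1}$$

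for every bounded nondecreasing $v$ and every $t\in\mathbb R$.

We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $n$ and of the wavelet indices, and $A\sim B$ if also $B\lesssim A$. The sample size is assumed large. The following conditions are those of [14] and are in force throughout.

**A1.** $h$ is nonincreasing and $h\ge c_1>0$ on $[0,1]$.

**A2.** $\omega$ is nonincreasing and $\omega\sim1$.

**A3.** $\rho$ is nondecreasing and bounded.

**A4.** $r^{(l)}(0)=r^{(l)}(1)=0$ for $0\le l\le d$.

**A5.** $|r^{(d)}|\le c_2$ on $[0,1]$.

We consider two kinds of dependence and attach a parameter $\nu$ to each.

**Case I.** The sample is negatively associated, and $\nu=d+\frac12$.

**Case II.** We set $\nu=d$ and assume that, for some $K\ge1$ independent of $n$,

$$\mathbb E\exp\Big(\sum_{i=1}^n u(Z_i)\Big)\le\big(\mathbb Ee^{Ku(Z_1)}\big)^{n/K}\quad\text{for all bounded measurable }u. \tag{2.2}$$

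Inequality (2.2) holds with $K=1$ for independent samples and, by Maclaurin's inequality, for sampling without replacement. It holds with $K=2$ for jointly Gaussian standard variables whose covariance matrix satisfies $\Sigma\le2I$ [2, Theorem 1(i)]. This includes all negatively associated ones, since nonpositive correlations give $x^\top\Sigma x+|x|^\top\Sigma|x|\le2\|x\|_2^2$, where $|x|=(|x_i|)_i$.

Moreover, (2.2) passes from $(W_i)$ to $Z_i=\Gamma(W_i,\varepsilon_i)$ whenever the $\varepsilon_i$ are i.i.d. and independent of $(W_i)$: condition on $(W_i)$ and use Jensen's inequality. Case II therefore covers randomly permuted stratified designs and negatively associated Gaussian copula designs, with conditionally independent responses.

## 3. WAVELETS AND BESOV SPACES

Let $\phi,\psi$ be a Daubechies scaling function and wavelet, translated by integers to be supported in $[0,L]$, $L\in\mathbb N$. As in [14], their order is large. Specifically, they are of class $C^m$ for an integer $m\ge1$, their $d$th derivatives are continuous and of bounded variation, and $\int x^l\psi(x)\,dx=0$ for $0\le l\le d$. See [8] for background.

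For $\chi\in\{\phi,\psi\}$, the function $\chi_{j,k}(x)=2^{j/2}\chi(2^jx-k)$ is supported in $Q_{j,k}=2^{-j}[k,k+L]$. For $j\ge0$, let $\Lambda_j$ be the set of $k$ for which $Q_{j,k}$ meets $[0,1]$, so that $|\Lambda_j|\lesssim2^j$. In [14] the support of $r^{(d)}$ is used in place of $[0,1]$; all our arguments apply to either convention.

Bounded overlap of the $Q_{j,k}$ gives

$$\Big\|\sum_kx_k\chi_{j,k}\Big\|_p\lesssim2^{j(1/2-1/p)}\|x\|_p,\qquad1\le p\le\infty. \tag{3.1}$$

For vectors indexed by $\Lambda_j$, Hölder's inequality and the monotonicity of sequence norms give

$$\|x\|_a\lesssim2^{j(1/a-1/b)_+}\|x\|_b,\qquad0<a,b<\infty. \tag{3.2}$$

Extend $r$ by zero outside $[0,1]$. Put $\alpha_{j,k}=\langle r^{(d)},\phi_{j,k}\rangle$, $\beta_{j,k}=\langle r^{(d)},\psi_{j,k}\rangle$ and $\beta_j=(\beta_{j,k})_k$. The condition $r^{(d)}\in B^s_{\tilde p,q}(H)$ means

$$\|(\alpha_{0,k})_k\|_{\tilde p}+\Big\|\big(2^{j(s+1/2-1/\tilde p)}\|\beta_j\|_{\tilde p}\big)_{j\ge0}\Big\|_q\le H. \tag{3.3}$$

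All theorems below concern the full parameter range of [14]:

$$1\le p,\tilde p,q<\infty,\qquad0<s<m,\qquad\text{and either }\ \tilde p\ge p\ \text{ or }\ s>1/\tilde p.$$

Set $s'=s-(1/\tilde p-1/p)_+>0$. By (3.1)–(3.3), $\|\sum_k\beta_{j,k}\psi_{j,k}\|_p\lesssim2^{-js'}$. Summing over levels, the projection $P_jr^{(d)}=\sum_k\alpha_{j,k}\phi_{j,k}$ satisfies

$$\|r^{(d)}-P_jr^{(d)}\|_p\lesssim2^{-js'}. \tag{3.4}$$

## 4. LINEAR WAVELET ESTIMATION

Following [14], a coefficient $\gamma=\langle r^{(d)},\chi_{j,k}\rangle$ is estimated by

$$\hat\gamma=(-1)^d\frac{\hat\mu_n}{n}\sum_{i=1}^n\frac{\rho(Y_i)\,\chi_{j,k}^{(d)}(X_i)}{\omega(Z_i)h(X_i)},\qquad\hat\mu_n=\Big[\frac1n\sum_{i=1}^n\frac1{\omega(Z_i)}\Big]^{-1}. \tag{4.1}$$

This defines $\hat\alpha_{j,k}$ for $\chi=\phi$ and $\hat\beta_{j,k}$ for $\chi=\psi$. Note that $\inf\omega\le\hat\mu_n\le\sup\omega$. The linear estimator is

$$\hat r_n^{(d)}=\sum_{k\in\Lambda_{j_0}}\hat\alpha_{j_0,k}\phi_{j_0,k}.$$

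The upper bounds use the dependence assumption only through the next lemma.

**Lemma 4.1.** *In Cases I and II there is a constant $C$ such that, for every coefficient $\gamma$ at a level $j\ge0$ and every $0\le\lambda\le\sqrt{n2^{-j}}$,*

$$\mathbb E\exp\big(\lambda\sqrt n\,2^{-j\nu}|\hat\gamma-\gamma|\big)\le2e^{C\lambda^2}.$$

**Proof of Lemma 4.1:** By the definition of $\hat\mu_n$,

$$\hat\gamma-\gamma=2^{j(d+1/2)}\frac{\hat\mu_n}{n}\,S,\qquad S=\sum_{i=1}^nu(Z_i), \tag{4.2}$$

where

$$u(x,y)=\frac1{\omega(x,y)}\left[\frac{(-1)^d\rho(y)\chi^{(d)}(2^jx-k)}{h(x)}-2^{-j(d+1/2)}\gamma\right].$$

Integration by parts and A4 give $\gamma=(-1)^d\int r\chi_{j,k}^{(d)}$. Hence $\mathbb Eu(Z_1)=0$ by (1.1)–(1.2), and $2^{-j(d+1/2)}|\gamma|\lesssim2^{-j}$ because $|r|\le\|\rho\|_\infty$. The density of $X_1$ is at most a constant times $h$, so A1–A3 yield

$$|u|\lesssim1,\qquad\mathbb Eu(Z_1)^2\lesssim2^{-j}.$$

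Let $|t|\le\sup\omega$. We use the Taylor bound $\mathbb Ee^\xi\le\exp(e^M\mathbb E\xi^2)$, valid for centered $\xi$ with $|\xi|\le M$. In Case II, this bound and (2.2) give $\mathbb Ee^{tS}\le\exp(Cnt^22^{-j})$.

In Case I, each of $1/\omega$, $1/h$, $\rho$ and $\chi^{(d)}(2^j\cdot-k)$ is a difference of nonnegative nondecreasing functions bounded uniformly in $j,k$. Multiplying out gives $u=v_1-v_2$ with $v_1,v_2$ nondecreasing and uniformly bounded. After subtracting their common mean, both are centered. The Cauchy–Schwarz inequality and (2.1) then give

$$\mathbb Ee^{tS}\le\big(\mathbb Ee^{2tv_1(Z_1)}\,\mathbb Ee^{-2tv_2(Z_1)}\big)^{n/2}\le\exp(Cnt^2).$$

In both cases, therefore, $\mathbb Ee^{|tS|}\le2\exp(Cnt^22^{j(2\nu-2d-1)})$. Take $t=\lambda n^{-1/2}2^{j(d+1/2-\nu)}\sup\omega$ and use (4.2). □

**Theorem 4.1.** *In Cases I and II, let $r^{(d)}\in B^s_{\tilde p,q}(H)$ and $2^{j_0}\sim n^{1/(2s'+2\nu+1)}$. Then*

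$$\mathbb E\int_0^1|\hat r_n^{(d)}-r^{(d)}|^p\lesssim n^{-s'p/(2s'+2\nu+1)}.$$

**Proof of Theorem 4.1:** Lemma 4.1 with $\lambda=1$ gives $\mathbb E|\hat\alpha_{j_0,k}-\alpha_{j_0,k}|^p\lesssim2^{j_0\nu p}n^{-p/2}$. By (3.1) and (3.4), the risk is at most a constant times $(2^{j_0(2\nu+1)}/n)^{p/2}+2^{-j_0s'p}$. Both terms have the stated order. □

## 5. NONLINEAR WAVELET ESTIMATION

Choose

$$t_j=2^{j\nu}\sqrt{\frac{\ln n}{n}},\qquad2^{j_0}\sim n^{\frac1{2m+2\nu+1}},\qquad2^{j_1}\sim\Big(\frac n{\ln n}\Big)^{\frac1{2\nu+1}},$$

and define

$$\tilde r_n^{(d)}=\sum_{k\in\Lambda_{j_0}}\hat\alpha_{j_0,k}\phi_{j_0,k}+\sum_{j=j_0}^{j_1}\sum_{k\in\Lambda_j}\tilde\beta_{j,k}\psi_{j,k},\qquad\tilde\beta_{j,k}=\hat\beta_{j,k}I_{\{|\hat\beta_{j,k}|\ge\kappa t_j\}}. \tag{5.1}$$

For $\nu=d$, this is the estimator of [14, Theorem 5.1].

**Theorem 5.1.** *In Cases I and II, let $r^{(d)}\in B^s_{\tilde p,q}(H)$. If $\kappa$ exceeds a constant that does not depend on $s,\tilde p,q,H$, then*

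$$\mathbb E\int_0^1|\tilde r_n^{(d)}-r^{(d)}|^p\lesssim(\ln n)^{(1+\alpha)p}n^{-\alpha p}\le(\ln n)^{3p/2}n^{-\alpha p},$$

*where*

$$\alpha=\alpha(\nu)=\begin{cases}\dfrac{s}{2s+2\nu+1},&\tilde p\ge\dfrac{p(2\nu+1)}{2s+2\nu+1},\\[3mm]\dfrac{s-1/\tilde p+1/p}{2(s-1/\tilde p)+2\nu+1},&\tilde p<\dfrac{p(2\nu+1)}{2s+2\nu+1}.\end{cases} \tag{5.2}$$

**Proof of Theorem 5.1:** Put $\theta=1-2\alpha$. In the first line of (5.2), $0<\theta p\le\tilde p$. In the second, $s>1/\tilde p$ and

$$\theta p-\tilde p=\frac{p(2\nu+1)-\tilde p(2s+2\nu+1)}{2(s-1/\tilde p)+2\nu+1}>0.$$

Thus $0<\theta<1$, and (5.2) rearranges to the single identity

$$(2\nu+1)\alpha=\theta s-(\theta/\tilde p-1/p)_+. \tag{5.3}$$

The right side is the minimum of $\theta s$ and $\theta(s-1/\tilde p)+1/p$, so

$$\alpha\le\frac s{2s+2\nu+1},\qquad(2\nu+1)\alpha\le s'. \tag{5.4}$$

- *Reduction to small coefficient errors.*

Let $\mathcal E$ be the event that $|\hat\gamma-\gamma|\le\kappa t_j/2$ for every coefficient used in (5.1), where $j$ is its level. Since $2^{j_1}\lesssim n/\ln n$, Lemma 4.1 applies with $\lambda=a\sqrt{\ln n}$ for a small fixed $a>0$. For large $\kappa$, Markov's inequality gives

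$$\mathbb P(|\hat\gamma-\gamma|>\kappa t_j/2)\le2n^{Ca^2-a\kappa/2}\le2n^{-2p-1}.$$

There are $O(n)$ coefficients, so $\mathbb P(\mathcal E^c)\lesssim n^{-2p}$. By (4.1) we always have $|\hat\gamma|\lesssim2^{j(d+1/2)}$, whence $\|\tilde r_n^{(d)}\|_\infty\lesssim2^{j_1(d+1)}\lesssim n$. Together with A5, this shows that $\mathcal E^c$ contributes $O(n^{-p})$ to the risk.

- *The error on $\mathcal E$.*

If $\hat\beta_{j,k}$ is kept, the error $|\tilde\beta_{j,k}-\beta_{j,k}|$ is at most $\kappa t_j/2\le|\beta_{j,k}|$. If it is discarded, the error is $|\beta_{j,k}|\le3\kappa t_j/2$. Hence

$$|\tilde\beta_{j,k}-\beta_{j,k}|\lesssim\min(t_j,|\beta_{j,k}|)\le t_j^{2\alpha}|\beta_{j,k}|^\theta. \tag{5.5}$$

By (3.1)–(3.3), at every level $j_0\le j\le j_1$,

$$\Big\|\sum_k(\tilde\beta_{j,k}-\beta_{j,k})\psi_{j,k}\Big\|_p\lesssim2^{j(1/2-1/p)}\,t_j^{2\alpha}\,\|\beta_j\|_{\theta p}^\theta\lesssim\Big(\frac{\ln n}n\Big)^\alpha.$$

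Indeed, the resulting exponent of $2^j$ is

$$\frac12-\frac1p+2\alpha\nu+\Big(\frac1p-\frac\theta{\tilde p}\Big)_+-\theta\Big(s+\frac12-\frac1{\tilde p}\Big)=(2\nu+1)\alpha-\theta s+\Big(\frac\theta{\tilde p}-\frac1p\Big)_+,$$

which vanishes by (5.3). Adding the scaling coefficients, the $O(\ln n)$ thresholded levels and the tail (3.4), we obtain on $\mathcal E$

$$\|\tilde r_n^{(d)}-r^{(d)}\|_p\lesssim2^{j_0/2}t_{j_0}+(\ln n)\Big(\frac{\ln n}n\Big)^\alpha+2^{-j_1s'}.$$

The first term is of order $\sqrt{\ln n}\,n^{-m/(2m+2\nu+1)}$ and the last is of order $(\ln n/n)^{s'/(2\nu+1)}$. By (5.4) and $m>s$, the middle term dominates both. Raising to the power $p$ finishes the proof. □

Case II gives the published bound, for the published estimator, on the whole parameter range. Case I uses only the published hypotheses. The two expressions in (5.2) agree at their common boundary and decrease strictly with $\nu$, so $\alpha(d+\frac12)<\alpha(d)$. The next section shows that this loss is unavoidable.

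## 6. A COUNTEREXAMPLE AND A LOWER BOUND

The error in [14] occurs at display (4.9), in the proof of its Lemma 4.1. After writing $\phi^{(d)}=\bar\phi-\tilde\phi$ with nonnegative nondecreasing parts, that proof uses $\int_0^1\bar\phi_{j,k}^2\lesssim1$. But $\bar\phi$ is bounded away from zero on a half-line, so this integral is of order $2^j$ when $Q_{j,k}\subset[0,\frac34]$. Lemmas 5.1 and 5.2 of [14] rely on the same estimate.

We now show that the missing factor can really occur. The idea is that negative correlations of size $1/n$ can mask a common random perturbation of size $n^{-1/2}$ in the distribution function.

Let $(W_1,\dots,W_n)$ be centered Gaussian with variances $1$ and covariances $-1/n$. The covariance matrix is positive definite, with smallest eigenvalue $1/n$. Let $G$ be an independent standard Gaussian variable, with distribution function $\Phi$. Put $T=\max(-1,\min(G,1))$ and $J=[\frac14,\frac34]$.

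**Lemma 6.1.** *Let $F$ be a $C^1$ bijection of $[0,1]$ with $F'\ge\frac12$. Let $\Delta\in C^1(\mathbb R)$ vanish outside $J$ and satisfy $|\Delta'|\le\frac14$ and $|\Delta|\le\frac1{5\sqrt n}$. For fixed signs $e_i\in\{-1,1\}$, define $X_i\in[0,1]$ by*

$$F(X_i)+e_iT\Delta(X_i)=\Phi(W_i).$$

*Then $X_i$ has conditional density $F'+e_iT\Delta'$ given $T$, and unconditional density $F'$. The variables $X_1,\dots,X_n$ are negatively associated, both under $\mathbb P$ and under $\mathbb P(\cdot\mid T=1)$.*

**Proof of Lemma 6.1:** The map $F+e_iT\Delta$ is an increasing bijection of $[0,1]$, and it sends $J$ onto $F(J)\subset[\frac18,\frac78]$. The densities are as stated because $\Phi(W_i)$ is uniform and independent of $T$, and $\mathbb ET=0$.

Set $W_i^\pm=W_i\pm G/\sqrt n$, and regard $X_i$ as a continuous function of $(W_i^+,W_i^-)\in\mathbb R^2$. We claim that this function is nondecreasing. For $0<x<1$,

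$$X_i>x\iff W_i>\Phi^{-1}\big(F(x)+e_iT\Delta(x)\big). \tag{6.1}$$

The last expression is $n^{-1/2}$-Lipschitz in $G$, because $\Delta$ vanishes outside $J$ and $\Phi^{-1}$ is $5$-Lipschitz on $[\frac18,\frac78]$. When neither $W_i^+$ nor $W_i^-$ decreases, the increments satisfy $\delta W_i\ge|\delta G|/\sqrt n$. The inequality (6.1) is then preserved, which proves the claim.

For $i\ne l$ and any choice of signs,

$$\operatorname{Cov}(W_i^\pm,W_l^\pm)\in\{0,-2/n\}. \tag{6.2}$$

We use the classical Gaussian interpolation argument (see [10], [9]). Let $\xi,\eta$ be centered jointly Gaussian vectors, and let $\eta'$ be a copy of $\eta$ independent of both. For smooth $u,v$ with bounded derivatives,

$$\operatorname{Cov}(u(\xi),v(\eta))=\int_0^1\sum_{a,b}\operatorname{Cov}(\xi_a,\eta_b)\,\mathbb E\Big[\partial_au(\xi)\,\partial_bv\big(t\eta+\sqrt{1-t^2}\,\eta'\big)\Big]dt.$$

If all $\operatorname{Cov}(\xi_a,\eta_b)\le0$ and $u,v$ are nondecreasing, this is nonpositive. Mollification extends the conclusion to bounded continuous nondecreasing $u,v$.

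Apply this to $\xi=(W_i^+,W_i^-)_{i\in A}$ and $\eta=(W_i^+,W_i^-)_{i\in B}$, with $A,B$ disjoint. By the claim and (6.2), the $X_i$ satisfy Definition 2.1 for bounded continuous test functions. The vector $(X_i)$ has a density, since $(W_i)$ has one, so mollification and truncation give the general case. Given $T=1$, each $X_i$ is an increasing function of $W_i$, and the same argument applies to the $W_i$ themselves. □

We build $\Delta$ from the wavelet. By the vanishing moments, $\psi=\Psi^{(d+1)}$ for a function $\Psi\in C^{d+1}$ supported in $[0,L]$. Let $\mathcal K_j$ be the set of multiples $k$ of $L$ with $Q_{j,k}\subset J$. These intervals have disjoint interiors, and $|\mathcal K_j|\sim2^j$ for large $j$. For $\mathcal K\subset\mathcal K_j$ and $2^{j(d+1)}\le\sqrt n$, put

$$\Delta(x)=\frac\varepsilon{\sqrt n}\sum_{k\in\mathcal K}\Psi(2^jx-k),\qquad\text{so that}\qquad\Delta^{(d+1)}=\frac{\varepsilon\,2^{j(d+1/2)}}{\sqrt n}\sum_{k\in\mathcal K}\psi_{j,k}. \tag{6.3}$$

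The functions $\sqrt n\,\Delta$, $\Delta'$ and $\Delta^{(d+1)}$ are uniformly $O(\varepsilon)$. Lemma 6.1 therefore applies for a small fixed $\varepsilon>0$.

**Theorem 6.1.** *For any $d\ge0$ and any $s,\tilde p,q,H$ as in Section 3, there are a model satisfying A1–A5, with $r\in C^\infty$ and $r^{(d)}\in B^s_{\tilde p,q}(H)$, and an infinite sequence of pairs $(X_i,Y_i)$ with density (1.1), such that:*

*(1) the scalar variables $X_1,Y_1,X_2,Y_2,\dots$ are negatively associated, and hence so are the pairs;*

*(2) for every $\kappa>0$ and $p\ge1$, the estimator (5.1) with $\nu=d$ satisfies*

$$\liminf_{n\to\infty}\mathbb E\int_0^1|\tilde r_n^{(d)}-r^{(d)}|^p>0.$$

*In particular, Theorem 5.1 of [14] is false, whether negative association is required of the pairs or of all their coordinates.*

**Proof of Theorem 6.1:**

- *The model.*

Let $\rho(y)=1$ for $y\ge0$ and $\rho(y)=-1$ otherwise. Take $\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le\frac12$ and $|\zeta'|\le1$, equal to a constant $\zeta_0>0$ on $J$. Put

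$$r(x)=e^{-x}\zeta(x),\qquad g(x,y)=\frac{1+r(x)\rho(y)}2\,I_{\{|y|\le1\}},\qquad\frac1{\omega(x,y)}=e^x+\zeta(x)\rho(y).$$

Then $h=1$, the regression function is $r$, and A1–A4 hold. Multiplying $\zeta$ by a small constant ensures A5 and (3.3). Since $\omega g=e^{-x}/2$ for $|y|\le1$, the density $f$ is the product of the uniform density on $[-1,1]$ in $y$ and the density $F'(x)=e^{-x}/(1-e^{-1})>\frac12$ in $x$.

- *The sequence.*

Split the positive integers into blocks $\{N,\dots,2N-1\}$, $N=1,2,4,\dots$. Generate the $X_i$ of each block independently of the other blocks, using Lemma 6.1 and (6.3) with $N$ in place of $n$. In doing so, take all $e_i=1$, let $j$ be the largest integer with $2^{j(d+1)}\le\sqrt N$, and take $\mathcal K=\mathcal K_j$. Let the $Y_i$ be i.i.d. uniform on $[-1,1]$ and independent of everything else. Every pair has density $f$. Property (1) holds because the variables form a union of independent negatively associated families.

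- *The risk.*

The last complete block in $\{1,\dots,n\}$ has size $N>n/4$. Let $j,T,\Delta$ belong to that block. Then $2^j\sim n^{1/(2d+2)}$, so $j_0\le j\le j_1$ for large $n$.

Fix $k\in\mathcal K_j$. As $r^{(d)}$ does not vanish on $J$, we have $k\in\Lambda_j$ under either convention of Section 3. For $x\in J$, $\mathbb E[\rho(Y_i)/\omega(x,Y_i)]=\zeta_0$. Observations outside the block are independent of $T$, and $\mathbb ET=0$. Therefore (4.1), Lemma 6.1 and (6.3) give

$$\begin{aligned}\mathbb E\Big[\frac{T\hat\beta_{j,k}}{\hat\mu_n}\Big]&=\frac{N\zeta_0}n\,\mathbb E\Big[T\int(-1)^d\psi_{j,k}^{(d)}\,(F'+T\Delta')\Big]\\&=\frac{N\zeta_0}n\,\mathbb E(T^2)\,\langle\Delta^{(d+1)},\psi_{j,k}\rangle\sim2^{-j/2}.\end{aligned}$$

Since $|T|\le1$ and $\hat\mu_n\ge\inf\omega$, it follows that $\mathbb E|\hat\beta_{j,k}|\gtrsim2^{-j/2}$. On the other hand, $t_j\sim2^{-j}\sqrt{\ln n}$ when $\nu=d$. Also $|\beta_{j,k}|\lesssim2^{-3j/2}$, because $r^{(d)}$ is Lipschitz and $\int\psi=0$. Both quantities are $o(2^{-j/2})$, so uniformly in $k\in\mathcal K_j$,

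$$\mathbb E|\tilde\beta_{j,k}-\beta_{j,k}|\ge\mathbb E|\hat\beta_{j,k}|-\kappa t_j-|\beta_{j,k}|\gtrsim2^{-j/2}.$$

Finally, $\tilde\beta_{j,k}-\beta_{j,k}=\langle\tilde r_n^{(d)}-r^{(d)},\psi_{j,k}\rangle$ and $\sum_{k\in\mathcal K_j}|\psi_{j,k}|\lesssim2^{j/2}I_J$. Hence

$$\mathbb E\int_0^1|\tilde r_n^{(d)}-r^{(d)}|\gtrsim2^{-j/2}\sum_{k\in\mathcal K_j}\mathbb E|\tilde\beta_{j,k}-\beta_{j,k}|\gtrsim1.$$

Jensen's inequality gives (2) for all $p\ge1$. □

A two-point argument in the manner of Le Cam shows that no other estimator can recover the published rate uniformly.

**Theorem 6.2.** *Let $\omega=1$, $h=1$, and let $\rho$ be the sign function above. Let $\mathcal P_n$ be the set of laws of negatively associated samples from (1.1) satisfying A1–A5 and $r^{(d)}\in B^s_{\tilde p,q}(H)$. With $\alpha=\alpha(d+\frac12)$,*

$$\inf_{\hat R}\ \sup_{\mathbb P\in\mathcal P_n}\ \mathbb E\int_0^1|\hat R-r^{(d)}|^p\gtrsim n^{-\alpha p},$$

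*where the infimum is over all estimators.*

**Proof of Theorem 6.2:** Consider (5.2) with $\nu=d+\frac12$. If its first line applies, take $\sigma=s$ and $\mathcal K=\mathcal K_j$. Otherwise take $\sigma=s-1/\tilde p>0$ and let $\mathcal K$ consist of one element of $\mathcal K_j$. Here $j$ is the largest integer with $2^{j(\sigma+d+1)}\le\sqrt n$. By (6.3),

$$\|\Delta^{(d+1)}\|_{B^s_{\tilde p,q}}=\frac{\varepsilon\,2^{j(s+d+1)}}{\sqrt n}\Big(\frac{|\mathcal K|}{2^j}\Big)^{1/\tilde p}\lesssim\varepsilon,\qquad\|\Delta^{(d+1)}\|_p\sim\frac{\varepsilon\,2^{j(d+1)}}{\sqrt n}\Big(\frac{|\mathcal K|}{2^j}\Big)^{1/p}\sim\varepsilon n^{-\alpha}.$$

Let the $Y_i$ be i.i.d. uniform on $[-1,1]$ and independent of $(W_1,\dots,W_n,G)$. Define $X_i$ as in Lemma 6.1, with $F(x)=x$ and $e_i=\rho(Y_i)$. Write $\mathbb P_0$ for the law of the sample and $\mathbb P_1$ for its law given $T=1$. On $[0,1]\times[-1,1]$, a pair has density $\frac12$ under $\mathbb P_0$ and $\frac12(1+\rho(y)\Delta'(x))$ under $\mathbb P_1$. Thus $h=1$ under both laws, and the regression functions are $0$ and $\Delta'$.

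Under both laws the pairs are negatively associated. Indeed, take bounded nondecreasing functions of two disjoint sets of pairs. Given all the $Y_i$, their covariance is nonpositive by Lemma 6.1. Their conditional means depend on disjoint sets of the $Y_i$, so they are independent. The total covariance is therefore nonpositive, and $\mathbb P_0,\mathbb P_1\in\mathcal P_n$ for a small fixed $\varepsilon$.

By construction, $\mathbb P_0\ge\pi_0\mathbb P_1$ with $\pi_0=1-\Phi(1)$. With norms taken on $[0,1]$, every estimator satisfies

$$\begin{aligned}\mathbb E_0\|\hat R\|_p^p+\mathbb E_1\|\hat R-\Delta^{(d+1)}\|_p^p&\ge\pi_0\,\mathbb E_1\big[\|\hat R\|_p^p+\|\hat R-\Delta^{(d+1)}\|_p^p\big]\\&\ge\pi_02^{1-p}\|\Delta^{(d+1)}\|_p^p\gtrsim n^{-\alpha p}.\end{aligned}$$

One of the two risks is at least half of this sum. □

## 7. CONCLUDING REMARKS

Negative association controls sums of monotone functions, but it does not preserve the small variance of a localized function. For this reason the main theorem of [14] fails as stated. Under its hypotheses, Theorems 5.1 and 6.2 identify the minimax exponent as $\alpha(d+\frac12)$ in both Besov regimes, and adaptive hard thresholding attains it. The published exponent $\alpha(d)$ holds under (2.2), by the same proof.

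Two questions are not addressed here. The upper and lower bounds in Case I differ by a logarithmic factor. Also, the sequence of Theorem 6.1 is identically distributed, as [14] requires, but not stationary, and we have not determined the rate when stationarity is added.
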